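\documentclass[letterpaper,11pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\sss}{\mathbf{s}}
\newcommand{\ttheta}{\boldsymbol{\theta}}
\newcommand{\LW}{\mathrm{LW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\RS}{\ensuremath{\mathrm{RS}}}
\newcommand{\RSD}{\ensuremath{\mathrm{RS}^{\circ}}}

\begin{document}

\title{\bf Position mechanisms with budget constraints: \\ beating the factor of two with random scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much liquid welfare a position mechanism can guarantee when the advertisers have hard budgets. The standard mechanisms lose a factor of $2$, and we show that so does every deterministic mechanism that always has pure Nash equilibria. We then give a mechanism, with random scores and random payments, whose liquid price of anarchy is exactly $e/(e-1)\approx 1.582$. This holds for private valuations and budgets, with no restriction on overbidding, and for all Bayesian coarse-correlated equilibria under correlated priors. If the budgets are public, or the advertisers do not bid above them, a variant with the same guarantee is universally truthful. We prove that $e/(e-1)$ is the best ratio of any universally truthful position mechanism, even for public and equal budgets.
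\end{abstract}

\section{Introduction}
A search engine sells advertising positions that attract different numbers of clicks. In the classical model of this market~\cite{EOS07,V07}, an advertiser is described by her value per click. When she also has a budget, the usual measure of efficiency is the {\em liquid welfare}~\cite{DPL14,ST13}, which counts the value of each advertiser only up to her budget. This objective conflicts with incentives. An advertiser with a very high value reaches her cap even in a poor position, so the optimal assignment may move her down when her value goes up.

Voudouris~\cite{V18} measured the resulting loss for the generalized second price auction (GSP), the Vickrey-Clarke-Groves mechanism (VCG), and the expressive generalized first price auction (EGFP) of D\"utting {\em et al.}~\cite{DFP14}. For pure Nash equilibria, and with a no-overbidding assumption for the first two mechanisms, he showed that the liquid price of anarchy and stability are $2$. He left three questions. Can any position mechanism do better than $2$, even for two players? What can be guaranteed for coarse-correlated and Bayes-Nash equilibria, with random values and budgets? Can one design better mechanisms when the budgets are known?

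We address all three with one mechanism, the {\em Random Score auction} (\RS). It multiplies the budget-capped bids of each player by a random score, and sells the positions greedily from the top. We prove that, in every Bayesian coarse-correlated equilibrium, each player almost surely receives the same click-through rate as under truthful reporting, and that the liquid price of anarchy is exactly $e/(e-1)$. Valuations and budgets are private and may be correlated, the mechanism does not know the prior, and the players may overbid. Budgets are enforced, and values are capped, in every realization. For two players, a different score distribution gives $4/3$.

We complement this with lower bounds that hold even for public and equal budgets. No deterministic mechanism that always has pure equilibria beats $2$. No universally truthful mechanism beats $e/(e-1)$, and neither does the best Bayes-Nash equilibrium of any mechanism with scalar bids in which a higher bid yields a stochastically better position. Both of these bounds are attained by a variant of \RS\ when the budgets are public. For unrestricted mechanisms we prove a Bayes-Nash lower bound of $4/3$, so in that class a gap remains.

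Earlier truthful position mechanisms for private budgets are due to Aggarwal {\em et al.}~\cite{AMPP09} and Ashlagi {\em et al.}~\cite{ABH+10}. They are deterministic, and hence subject to the bound of $2$. For a single divisible good with linear valuations and public budgets, Dobzinski and Paes Leme~\cite{DPL14} gave truthful $2$-approximations and a lower bound of $4/3$, and Lu and Xiao~\cite{LX15} improved the upper bound to $1.618$. The liquid welfare at equilibrium has also been studied for divisible resources~\cite{CV17} and for several other auction formats~\cite{AFGR17,KST26,V20}. For auto-bidders, who maximize value rather than utility, Liaw {\em et al.}~\cite{LMZ23} used randomization to obtain a bound of $1.8$ for two bidders. Recently, Ha~\cite{H26} obtained the ratio $e/(e-1)$ for position auctions with a common public budget. His objective is the uncapped welfare and his benchmark is the envy-free optimum, so his result and ours are incomparable.

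Several of our tools are borrowed. The score distribution is the one that Aggarwal {\em et al.}~\cite{AGKM11} used to extend the Ranking algorithm~\cite{KVV90} to vertex-weighted online matching, and our welfare calculation follows Devanur {\em et al.}~\cite{DJK13}. The work closest to ours in technique is that of Krysta {\em et al.}~\cite{KMRZ14}, who turned these ideas into a universally truthful $e/(e-1)$-approximation for house allocation. There, no money is used, and each agent has a single weight that she cannot overstate. Here, the weight of a player varies with the position and depends on her private type, so it has to be elicited by payments that she can afford. We use the prices of Myerson~\cite{M81}, and deter inflated budgets by a payment lottery, as Bhattacharya {\em et al.}~\cite{BCMX10} did for multi-unit auctions. Greedy matching on capped values was used for value maximizers by Lu {\em et al.}~\cite{LXZ23}. Our bound of $2$ follows the two-game template of~\cite{CV17}, our bounds of $4/3$ adapt the example of~\cite{DPL14}, and our bound of $e/(e-1)$ uses a random version of the nested instances of~\cite{BM15,KVV90}.

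Section~\ref{sec:prelim} defines the model and the mechanism. Section~\ref{sec:results} proves the lower bounds and then the upper bounds. Section~\ref{sec:general} treats click-through rates that depend on the player, and Section~\ref{sec:open} lists open problems.

\section{Preliminaries}\label{sec:prelim}
We use the model of~\cite{V18}. There are $n$ players and $n$ positions, with click-through rates (CTRs) $\alpha_1\geq\dots\geq\alpha_n>0$. The {\em type} $\theta_i=(v_i,c_i)\in\R_{>0}^2$ of player $i$ consists of her valuation per click and her budget. If she receives CTR $x$ and pays $p$, her utility is $v_ix-p$ when $p\leq c_i$, and $-\infty$ otherwise. Players maximize expected utility. In particular, any positive probability of exceeding the budget gives utility $-\infty$.

A {\em position mechanism} collects a report $r_i$ from each player, in a format of its choice. It returns an assignment $\sigma$, where $\sigma_i$ is the position of player $i$, together with non-negative payments. It may toss coins, which are independent of the types and reports. In our lower bounds it may also leave players unassigned, with CTR $0$. Budgets are private unless we say that they are {\em public}, that is, known to the mechanism.

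A mechanism that asks for the types is {\em truthful} if, whatever the others report, reporting her true type maximizes the expected utility of a player and never makes her pay above her budget. It is {\em universally truthful} if it is a probability distribution over deterministic truthful mechanisms. A mechanism is {\em monotone scalar} if reports are real numbers and, for all reports of the others and all $y$, the probability that a player receives CTR at least $y$ is non-decreasing in her report; its payments are arbitrary. GSP and VCG are monotone scalar.

\subsection*{The Random Score auction (\RS)}
Each player $i$ reports a pair $r_i=(\hat v_i,\hat c_i)\in\R_{>0}^2$. Her {\em bid} for position $j$ is $b_{ij}=\min\{\alpha_j\hat v_i,\hat c_i\}$.
\begin{enumerate}
\item Draw independent {\em scores} $s_1,\dots,s_n$ with density $1/(1-s)$ on the interval $(0,a)$, where $a=1-1/e$.
\item For $j=1,\dots,n$, give position $j$ to the unassigned player with the largest {\em scored bid} $s_ib_{ij}$, breaking ties in favor of the smaller index. Let $x_i(\rr,\sss)=\alpha_{\sigma_i}$ be the CTR that player $i$ receives.
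\item Compute the {\em price}
$$p_i(\rr,\sss)=\hat v_i\,x_i(\rr,\sss)-\int_0^{\hat v_i}x_i\big(((z,\hat c_i),\rr_{-i}),\sss\big)\,dz.$$
\item Charge player $i$ her bid $b_{i\sigma_i}$ with probability $p_i(\rr,\sss)/b_{i\sigma_i}$, and nothing otherwise.
\end{enumerate}
Lemma~\ref{lem:incentives} shows that the ratio in the last step lies in $[0,1]$. We write \RSD\ for the variant that replaces this step by simply charging $p_i(\rr,\sss)$.

\subsection*{The game}
An {\em instance} consists of the CTRs and a prior over type profiles $\ttheta$, possibly correlated, with $\E[v_i]<\infty$ for all $i$. Complete information is the case in which the prior is a single profile. Let $u_i(\theta_i;\rr)$ be the expected utility of player $i$ over the coins of the mechanism. A {\em Bayesian coarse-correlated equilibrium} is a joint distribution of $(\ttheta,\rr)$ in which $\ttheta$ follows the prior and
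$$\E[u_i(\theta_i;\rr)]\geq\E[u_i(\theta_i;(d(\theta_i),\rr_{-i}))]$$
for every player $i$ and every measurable map $d$ from types to reports. It is a {\em Bayes-Nash equilibrium} if each player draws her report using only her own type and private coins. Pure, mixed, correlated and coarse-correlated equilibria under complete information are special cases of the first definition. We only consider equilibria in which all utilities are finite.

\subsection*{Liquid welfare, price of anarchy and price of stability}
The {\em liquid value} of player $i$ for position $j$ is $w_{ij}=\min\{\alpha_jv_i,c_i\}$. Let
$$\LW(\sigma)=\sum_i w_{i\sigma_i}\qquad\text{and}\qquad\OPT=\max_\sigma\LW(\sigma).$$
We evaluate a random assignment by $\E[\LW]$, so the cap is applied before the expectation. For a given equilibrium notion, the {\em liquid price of anarchy} of a mechanism is the supremum, over all instances, of $\E[\OPT]/\E[\LW]$ at the worst equilibrium. The {\em liquid price of stability} uses the best equilibrium instead. The {\em approximation ratio} of a truthful mechanism is the supremum of $\OPT/\E[\LW]$ over all CTRs and type profiles, under truthful reports.

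\subsection*{No-overbudgeting}
Our results for \RS\ make no assumption on the reports. For \RSD\ we assume {\em no-overbudgeting}: a player only considers reports for which $b_{i\sigma_i}\leq c_i$. This is the budget half of the no-over assumption of~\cite{V18}; valuations may still be overstated. It always permits the truthful report, and it holds automatically if budgets cannot be overstated. With public budgets, \RSD\ sets $\hat c_i=c_i$ and asks only for $\hat v_i$.

\section{Bounds on the liquid price of anarchy and stability}\label{sec:results}
Theorems~\ref{thm:deterministic} and~\ref{thm:lower} are the lower bounds. Theorem~\ref{thm:truthful} analyzes our mechanism under truthful reports, and Theorem~\ref{thm:main} extends its guarantee to all equilibria. Theorem~\ref{thm:two} deals with two players.

\begin{theorem}\label{thm:deterministic}
Let $M$ be a deterministic position mechanism that has a pure Nash equilibrium in every two-player instance with complete information. The liquid price of anarchy of $M$ for pure Nash equilibria is at least $2$, even if the budgets are public and equal.
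\end{theorem}

\begin{proof}
Let $\lambda>2$. Take CTRs $(1,1/\lambda)$, budgets $(1,1)$ and valuations $(1,1)$, and let $\rr$ be a pure equilibrium. If nobody receives the first position, then $\LW\leq1/\lambda$ and $\OPT\geq1$, and we are done. So assume, by symmetry, that player $1$ receives it and pays $p$.

Now raise $v_1$ to $\lambda$. Suppose that a deviation from $\rr$ gives player $1$ CTR $x'$ for a payment $p'\leq1$. The equilibrium condition of the first game gives $x'-p'\leq1-p$. Since $x'\leq1$,
$$\lambda x'-p'=(x'-p')+(\lambda-1)x'\leq\lambda-p.$$
Nothing has changed for player $2$, so $\rr$ is still an equilibrium. Its liquid welfare is at most $1+1/\lambda$, whereas giving the first position to player $2$ and the second to player $1$ yields $2$. Let $\lambda$ tend to infinity.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\varepsilon>0$ and each of the following statements, there is an instance with public unit budgets and independent, identically distributed valuations in which the statement holds.
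\begin{enumerate}
\item[(a)] Every universally truthful mechanism has $\E[\LW]\leq(1-1/e+\varepsilon)\,\E[\OPT]$ under truthful reports.
\item[(b)] Every Bayes-Nash equilibrium of every monotone scalar mechanism satisfies the same inequality.
\item[(c)] Every Bayes-Nash equilibrium of every position mechanism has $\E[\LW]\leq(3/4+\varepsilon)\,\E[\OPT]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K\geq2$ and $N$ be integers, $n=KN$ and $\lambda>1$. The positions form $K$ {\em tiers} of $N$ positions each, and tier $k$ has CTR $\lambda^{-k}$. Player $i$ has budget $1$ and valuation $\lambda^{t_i}$, where the $t_i$ are independent and uniform in $[K]$; we refer to $t_i$ as her type. Her liquid value is $1$ in tiers $1,\dots,t_i$, and at most $1/\lambda$ in the others.

The number $N_t$ of players of type $t$ has mean $N$ and variance at most $N$. Placing $\min\{N,N_t\}$ of them in tier $t$, for each $t$, shows that
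\begin{align}\label{eq:opt}
\E[\OPT]\geq\sum_{t=1}^K\big(N-\E|N_t-N|\big)\geq n\big(1-1/\sqrt N\big).
\end{align}

Let $P_i(t,k)$ be the probability that player $i$ is placed in one of the tiers $1,\dots,k$, given that $t_i=t$. We first bound the liquid welfare under the condition that
\begin{align}\label{eq:monotone}
P_i(t,k)\text{ is non-decreasing in $t$, for all $i$ and $k$.}
\end{align}
Put $P(t,k)=\frac1n\sum_iP_i(t,k)$, $q_t=P(t,t)$ and $R_k=\sum_{t\leq k}(1-q_t)$, with $R_0=0$. Then
\begin{align}\label{eq:lw}
\E[\LW]\leq n\left(1-\frac{R_K}{K}+\frac1\lambda\right).
\end{align}
The expected number of players in the first $k$ tiers is $N\sum_tP(t,k)$, and it is at most $Nk$. For $t<k$ we have $P(t,k)\geq q_t$ by definition, and for $t\geq k$ we have $P(t,k)\geq q_k$ by (\ref{eq:monotone}). Hence
$$\sum_{t<k}q_t+(K-k+1)q_k\leq k,\qquad\text{that is,}\qquad q_k\leq\frac{1+R_{k-1}}{K-k+1}.$$
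Since $R_k=1+R_{k-1}-q_k$, for $k<K$ this gives
$$\frac{R_k}{K-k}\geq\frac{R_{k-1}}{K-k+1}+\frac1{K-k+1}.$$
Let $K\geq3$ and $m=\lfloor K/e\rfloor$. Summing over $k=1,\dots,K-m$, we obtain
$$\frac{R_K}{K}\geq\frac{R_{K-m}}{K}\geq\frac mK\sum_{\ell=m+1}^K\frac1\ell,$$
and the right-hand side tends to $1/e$ as $K$ grows. By (\ref{eq:opt}) and (\ref{eq:lw}), statements (a) and (b) hold for large $K$, $N$ and $\lambda$ once we verify (\ref{eq:monotone}).

\paragraph{Universally truthful mechanisms.} Fix the coins and the types of the other players. Suppose that valuations $v<v'$ lead to CTRs $x,x'$ and payments $p,p'$. Both payments are at most the common budget, so truthfulness gives $vx-p\geq vx'-p'$ and $v'x'-p'\geq v'x-p$. Adding these yields $x\leq x'$. The coins and the other types are independent of $t_i$, so averaging over them proves (\ref{eq:monotone}).

\paragraph{Monotone scalar mechanisms.} Fix the equilibrium strategies of the players other than $i$. Let $G_k(r)$ be the probability that report $r$ places player $i$ in the first $k$ tiers, and let $X(r)$ be her expected CTR. By independence, these quantities and the distribution of her payment do not depend on her type. If $r$ and $r'$ are best responses for types $t<t'$, then adding the two best-response inequalities as above gives $X(r)\leq X(r')$.

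Each $G_k$ is non-decreasing, so the vectors $(G_k(r))_k$ and $(G_k(r'))_k$ are comparable coordinatewise. Also, $X$ is a linear combination of $G_1,\dots,G_K$ with positive coefficients. Therefore $G_k(r)\leq G_k(r')$ for all $k$. Averaging over the reports used by the two types proves (\ref{eq:monotone}).

\paragraph{Arbitrary mechanisms.} Take $K=2$, and let $X_i(t)$ be the expected CTR of player $i$ at equilibrium given that $t_i=t$. The inequality $X(r)\leq X(r')$ did not use the format of the reports, so $X_i(1)\leq X_i(2)$. Thus $\sum_iX_i(1)$ is at most the expected total CTR, which is at most $N(\lambda^{-1}+\lambda^{-2})$. It follows that
$$\E[\LW]\leq\frac12\sum_i\lambda X_i(1)+\frac n2\leq n\left(\frac34+\frac1{4\lambda}\right),$$
and (\ref{eq:opt}) completes the proof.
\end{proof}

The same count applies to house allocation without money. Let all agents rank the objects in the same strict order, tier by tier, and let type $t$ accept only the first $t$ tiers. A higher type can imitate a lower one, so universal truthfulness implies (\ref{eq:monotone}), and the expected size of the matching is $n(1-R_K/K)$. Hence the ratio $e/(e-1)$ of Krysta {\em et al.}~\cite{KMRZ14} is optimal among all universally truthful mechanisms. They proved this under additional assumptions, which include non-bossiness.

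We turn to the upper bounds. The next lemma compares the run of our mechanism with a run from which one player is absent. Given $\rr$ and $\sss$, let $H_j$ be the winning scored bid for position $j$. Let $h^i_j>0$ be the winning scored bid for position $j<n$ when Step~2 is run without player $i$, and let $h^i_n=0$. The numbers $h^i_j$ do not depend on $r_i$ or $s_i$. We say that player $i$ {\em beats} $h^i_j$ if $s_ib_{ij}>h^i_j$, or if equality holds and her index is smaller than that of the player who wins $j$ in her absence.

\begin{lemma}\label{lem:thresholds}
Player $i$ receives the first position $j$ for which she beats $h^i_j$. Moreover, $H_j\geq h^i_j$ for every $j$.
\end{lemma}

\begin{proof}
The runs with and without player $i$ make the same choices until she wins a position. This proves the first claim.

Let $S_j$ and $S'_j$ be the sets of unassigned players just before position $j$ is sold, in the runs with and without her, respectively. We have $S'_1\subseteq S_1$. Suppose that $S'_j\subseteq S_j$ for some $j<n$. If the winner in $S_j$ belongs to $S'_j$, then she also wins in $S'_j$ and leaves both sets. Otherwise, $S_j$ loses no member of $S'_j$. In both cases $S'_{j+1}\subseteq S_{j+1}$. So, for $j<n$, $H_j$ is a maximum over a larger set than $h^i_j$. For $j=n$ the inequality is trivial.
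\end{proof}

Fix a player $i$, the reports $\rr_{-i}$ and the scores $\sss$. Write $x(r)$ and $p(r)$ for her CTR and price when she reports $r$. Call $r$ {\em safe} if it results in $b_{i\sigma_i}\leq c_i$ or in $x(r)=\alpha_n$.

\begin{lemma}\label{lem:incentives}
The following hold for every report $r=(\hat v,\hat c)$.
\begin{enumerate}
\item[(a)] $0\leq p(r)\leq b_{i\sigma_i}$, and $p(r)>0$ if and only if $x(r)>\alpha_n$.
\item[(b)] If $r$ is safe, then $v_ix(r)-p(r)\leq v_ix(\theta_i)-p(\theta_i)$.
\item[(c)] If $r$ is safe, equality holds in (b), and $s_i\alpha_jv_i\neq h^i_j$ for all $j$, then $x(r)=x(\theta_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:thresholds}, $x(z,c)$ is non-decreasing in both arguments. Let $j$ be the position obtained with report $r$.

\paragraph{Part (a).} We have
$$p(r)=\int_0^{\hat v}\big(\alpha_j-x(z,\hat c)\big)\,dz,$$
and the integrand lies in $[0,\alpha_j-\alpha_n]$. For $b_{ij}/\alpha_j\leq z\leq\hat v$, the report $(z,\hat c)$ still bids $b_{ij}$ for position $j$, so the integrand is zero. Hence $0\leq p(r)\leq b_{ij}$, and $p(r)=0$ if $\alpha_j=\alpha_n$. For all sufficiently small $z$, the player beats no positive $h^i_k$, so $x(z,\hat c)=\alpha_n$. Hence $p(r)>0$ if $\alpha_j>\alpha_n$.

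\paragraph{Part (b).} Suppose first that $\hat c>c_i$. We claim that $x(z,\hat c)=x(z,c_i)$ for all $z\leq\hat v$. If $x(r)=\alpha_n$, both sides equal $\alpha_n$ by monotonicity. Otherwise, safety gives $b_{ij}\leq c_i<\hat c$, and so $\alpha_j\hat v\leq c_i$. Then both $(z,\hat c)$ and $(z,c_i)$ lose every position before $j$, because $r$ does, and both bid $\alpha_kz$ for every position $k\geq j$. This proves the claim. Replacing $\hat c$ by $c_i$ therefore changes neither the CTR nor the price.

We may thus assume that $\hat c\leq c_i$. By the definition of the price,
\begin{align}\label{eq:loss}
&\big(v_ix(\theta_i)-p(\theta_i)\big)-\big(v_ix(r)-p(r)\big)\nonumber\\
&\qquad=\int_0^{v_i}\big(x(z,c_i)-x(z,\hat c)\big)\,dz+\int_{\hat v}^{v_i}\big(x(z,\hat c)-x(\hat v,\hat c)\big)\,dz.
\end{align}
Both integrals are non-negative by monotonicity. For the second one, this holds whether $\hat v$ is below or above $v_i$.

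\paragraph{Part (c).} As in part (b), assume that $\hat c\leq c_i$. Fix $c\in\{c_i,\hat c\}$ and a position $k$, and consider the reports $(z,c)$ with $z$ close to $v_i$. If $s_i\alpha_kv_i<h^i_k$, none of them beats $h^i_k$. If $s_i\alpha_kv_i>h^i_k$, the outcome is decided by the comparison of $s_ic$ with $h^i_k$, and does not depend on $z$. So $x(\cdot,c_i)$ and $x(\cdot,\hat c)$ are constant near $v_i$. Both integrals in (\ref{eq:loss}) vanish. The first gives $x(v_i,c_i)=x(v_i,\hat c)$, and the second gives $x(v_i,\hat c)=x(\hat v,\hat c)$.
\end{proof}

\begin{theorem}\label{thm:truthful}
\RS\ is truthful, even for fixed scores, and \RSD\ is universally truthful under no-overbudgeting. In both mechanisms, a truthful player never pays more than her liquid value for the position she receives. Under truthful reports, $\E[\LW]\geq(1-1/e)\,\OPT$ for every type profile.
\end{theorem}

\begin{proof}
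We treat the incentives and the welfare separately.

\paragraph{Incentives.} Fix the scores and the reports of the other players. By Lemma~\ref{lem:incentives}(a), a player never pays more than $b_{i\sigma_i}$, which is $w_{i\sigma_i}$ if she is truthful, and she pays nothing if her CTR is $\alpha_n$. Hence a safe report $r$ never violates her budget, and its expected utility in either mechanism is $v_ix(r)-p(r)$. The truthful report is safe, and it is the best safe report by Lemma~\ref{lem:incentives}(b). Under no-overbudgeting all permitted reports are safe, which proves the claim for \RSD. In \RS, a report that is not safe has $b_{i\sigma_i}>c_i$ and $p(r)>0$. It is charged more than $c_i$ with positive probability, and has utility $-\infty$.

\paragraph{Welfare.} Let $o$ be an optimal assignment, and let $W_i=w_{i\sigma_i}$ be the liquid value that player $i$ obtains. Under truthful reports $\sum_jH_j=\sum_is_iW_i$, and so
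\begin{align}\label{eq:split}
\LW(\sigma)=\sum_i\big((1-s_i)W_i+H_{o_i}\big).
\end{align}
Fix $i$ and $\sss_{-i}$, and let $j=o_i$. By Lemma~\ref{lem:thresholds}, whenever $s_i>h^i_j/w_{ij}$, player $i$ receives position $j$ or an earlier one, so $W_i\geq w_{ij}$. The density of $s_i$ cancels the factor $1-s_i$, which gives
$$\E_{s_i}\big[(1-s_i)W_i\big]=\int_0^aW_i\,ds_i\geq w_{ij}\cdot\max\left\{0,\,a-\frac{h^i_j}{w_{ij}}\right\}\geq aw_{ij}-h^i_j.$$
The same lemma gives $H_j\geq h^i_j$ for every $s_i$. Hence the $i$-th term of (\ref{eq:split}) has expectation at least $aw_{io_i}$. Summing over the players, we get $\E[\LW]\geq a\cdot\OPT$.
\end{proof}

Together with Theorem~\ref{thm:lower}(a), this shows that the best approximation ratio of a universally truthful position mechanism is exactly $e/(e-1)$, both for public budgets and for private budgets under no-overbudgeting.

Truthfulness alone does not bound the price of anarchy: even the second price auction has arbitrarily bad equilibria, in which one player overbids and the others give up. The next lemma rules out such equilibria here. A player reports before she learns her score, and the score can be arbitrarily small. So she may end up close to the threshold for her position, where a false bid is costly.

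\begin{lemma}\label{lem:equilibria}
In every Bayesian coarse-correlated equilibrium of \RS, or of \RSD\ under no-overbudgeting, we almost surely have $x_i(\rr,\sss)=x_i(\ttheta,\sss)$ for all players $i$.
\end{lemma}

\begin{proof}
Consider the gain of player $i$ from replacing $r_i$ by $\theta_i$, given $(\ttheta,\rr,\sss)$ and averaged over the payment lottery. By Theorem~\ref{thm:truthful} it lies in $[0,\infty]$. Her utility after the deviation lies in $[0,\alpha_1v_i]$ and is integrable, so the equilibrium condition says that the expected gain is at most $0$. Hence the gain is almost surely $0$, and in particular $r_i$ is almost surely safe. Also, almost surely $s_i\alpha_jv_i\neq h^i_j$ for all $j$, since $h^i_j$ does not depend on $s_i$. By Lemma~\ref{lem:incentives}(c), for almost every $(\ttheta,\rr)$ and every $i$, the equality
\begin{align}\label{eq:same}
x_i(\rr,\sss)=x_i\big((\theta_i,\rr_{-i}),\sss\big)
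\end{align}
holds for almost every $\sss$.

Fix such a pair $(\ttheta,\rr)$. By Fubini's theorem, and since the scores have a positive density on $(0,a)$, almost every $\sss$ has the following two properties.
\begin{enumerate}
\item[(i)] For every $i$, equality (\ref{eq:same}) holds at $\sss$, and also at $(t,\sss_{-i})$ for Lebesgue-almost every $t\in(0,a)$.
\item[(ii)] There are no ties: for $i\neq k$, the sets $\{s_ib_{ij},s_iw_{ij}:j\in[n]\}$ and $\{s_kb_{kj},s_kw_{kj}:j\in[n]\}$ are disjoint.
\end{enumerate}
Fix such a vector $\sss$, and consider the assignment at $(\rr,\sss)$.

\paragraph{Winning bids are true.} Suppose that player $k$ receives a position $j$ with $\alpha_j>\alpha_n$. We show that $b_{kj}=w_{kj}$. Define
$$\tau=\min_{\ell:\,\alpha_\ell\geq\alpha_j}\frac{h^k_\ell}{b_{k\ell}}\qquad\text{and}\qquad\tau'=\min_{\ell:\,\alpha_\ell\geq\alpha_j}\frac{h^k_\ell}{w_{k\ell}}.$$
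Keep $\rr_{-k}$ and $\sss_{-k}$ fixed, and let her score $t$ vary. By Lemma~\ref{lem:thresholds}, the report $r_k$ gives her CTR at least $\alpha_j$ when $t>\tau$, and less than $\alpha_j$ when $t<\tau$. The same holds for the report $\theta_k$, with $\tau'$ in place of $\tau$. At $t=s_k$ both reports give CTR exactly $\alpha_j$, so $\tau,\tau'\in(0,s_k)$ by (ii). If $\tau\neq\tau'$, then (\ref{eq:same}) fails on the interval between them, contrary to (i). Hence $\tau=\tau'$.

At $t=s_k$, neither report beats $h^k_\ell$ for a position $\ell$ with $\alpha_\ell>\alpha_j$, so the ratios of these positions are at least $s_k$. Both minima are therefore attained at positions with CTR $\alpha_j$. At these positions, $b_{k\ell}=b_{kj}$ and $w_{k\ell}=w_{kj}$. Let $h$ be the smallest $h^k_\ell$ among them; it is positive because $\alpha_j>\alpha_n$. Then $h/b_{kj}=\tau=\tau'=h/w_{kj}$, and so $b_{kj}=w_{kj}$.

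\paragraph{The winners are the right players.} Suppose that player $k$ receives position $j$, and that player $i$ receives a CTR smaller than $\alpha_j$. By (\ref{eq:same}), player $i$ would not beat $h^i_j$ with her truthful report. Lemma~\ref{lem:thresholds} and the previous step give
\begin{align}\label{eq:stable}
s_iw_{ij}\leq h^i_j\leq H_j=s_kb_{kj}=s_kw_{kj},
\end{align}
and hence $s_iw_{ij}<s_kw_{kj}$ by (ii). Now group the positions into maximal blocks of equal CTR. We have shown that a block of $q$ positions goes to the $q$ players with the largest scored {\em true} liquid values for that block, among the players who are not in an earlier block. The run at $(\ttheta,\sss)$ fills the blocks by the same rule. By induction on the blocks, every player receives the same CTR in both runs.
\end{proof}

\begin{theorem}\label{thm:main}
The liquid price of anarchy and stability of \RS, and of \RSD\ under no-overbudgeting, are exactly $e/(e-1)$. This holds for pure, mixed, correlated and coarse-correlated equilibria under complete information, and for Bayes-Nash and Bayesian coarse-correlated equilibria under arbitrary priors.
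\end{theorem}

\begin{proof}
Truthful reporting is an equilibrium under each of these notions. By Lemma~\ref{lem:equilibria}, every equilibrium has the same expected liquid welfare as truthful reporting, which is at least $(1-1/e)\,\E[\OPT]$ by Theorem~\ref{thm:truthful}.

For tightness, apply Theorem~\ref{thm:lower}(a) to \RSD\ with public budgets. For every $\varepsilon>0$, some type profile in the support of the prior has $\E[\LW]\leq(1-1/e+\varepsilon)\,\OPT$ under truthful reports. By Lemma~\ref{lem:equilibria}, the same inequality holds at every equilibrium of either mechanism for this profile.
\end{proof}

With public budgets, \RSD\ is a monotone scalar mechanism. So the bound of Theorem~\ref{thm:lower}(b) is tight in that setting as well. We finish this section with the two-player case, which was singled out in~\cite{V18}.

\begin{theorem}\label{thm:two}
For two players, \RS\ with independent exponential scores of mean $1$ is truthful, and its liquid price of anarchy and stability are exactly $4/3$ for all the equilibrium notions of Theorem~\ref{thm:main}. No truthful mechanism for two players has approximation ratio below $4/3$, even with public budgets.
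\end{theorem}

\begin{proof}
The incentive part of Theorem~\ref{thm:truthful} holds for fixed scores. Lemma~\ref{lem:equilibria} uses only that the scores are independent with a positive density on their range $(0,a)$, and its proof is unchanged for $a=\infty$. It therefore suffices to consider truthful reports.

Name the players so that an optimal assignment gives the first position to player $1$. Put $A=w_{11}$, $B=w_{21}$ and $y=w_{22}\leq B$, so that $\OPT=A+y$. Player $1$ wins the first position with probability $\Pr[s_1A>s_2B]=A/(A+B)$. Hence
$$4(A+B)\left(\E[\LW]-\tfrac34\OPT\right)\geq4A(A+y)+4B^2-3(A+B)(A+y)=(A+y)(A-3B)+4B^2.$$
The right-hand side is positive if $A\geq3B$. Otherwise, it is at least $(A+B)(A-3B)+4B^2=(A-B)^2\geq0$.

For the lower bound, take any truthful mechanism, CTRs $(1,1/\lambda)$, unit budgets and valuations $(\lambda,\lambda)$. One of the players receives the first position with probability at most $1/2$, so her expected CTR is at most $1/2+1/\lambda$. Lower her valuation to $1$. Adding the two truthfulness inequalities shows that her expected CTR does not increase. Now $\E[\LW]\leq3/2+1/\lambda$ and $\OPT=2$, and we let $\lambda$ tend to infinity.
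\end{proof}

\section{Player-specific click-through rates}\label{sec:general}
The players need not agree on which positions are better. Suppose that there are any number of positions, and that player $i$ has a publicly known CTR $\alpha_{ij}\geq0$ in position $j$. Each player receives at most one position, and an unassigned player has CTR $0$ and pays nothing. Liquid values and bids are defined with $\alpha_{ij}$ in place of $\alpha_j$.

We replace Step~2 by the following rule. Scan the pairs $(i,j)$ with $\alpha_{ij}>0$ in non-increasing order of $s_ib_{ij}$, and match a pair whenever both of its members are free. Break ties by smaller $i$, then by larger $\alpha_{ij}$, and then by smaller $j$.

\begin{theorem}\label{thm:general}
With this rule, Theorem~\ref{thm:truthful} holds for arbitrary public CTRs $\alpha_{ij}$. If the positive CTRs of each player are pairwise distinct, then Lemma~\ref{lem:equilibria} holds as well. In that case, every Bayesian coarse-correlated equilibrium of \RS, or of \RSD\ under no-overbudgeting, has $\E[\LW]\geq(1-1/e)\,\E[\OPT]$.
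\end{theorem}

\begin{proof}
Whatever player $i$ reports, her pairs are scanned in one fixed order, along which her CTRs do not increase. Define $H_j$ and $h^i_j$ as before, with value $0$ if position $j$ stays free in the respective run.

\paragraph{Thresholds.} The runs with and without player $i$ agree until she is matched. So she receives the first position $j$ in her own order for which she beats $h^i_j$, if there is one.

To see that $H_j\geq h^i_j$, carry out the two runs together. We claim that, at all times, every position that is free in the full run is free in the run without $i$, and every player who is free in the run without $i$ is free in the full run. Scanning a pair of player $i$ preserves this, and so does scanning a pair on which both runs make the same decision. Consider any other pair $(k,j)$. If only the full run matches it, then $j$ was free in both runs, so $k$ was already matched in the run without $i$. If only the run without $i$ matches it, then $k$ was free in both runs, so $j$ was already matched in the full run. The claim is preserved in both cases. Hence a position that is matched in the run without $i$ is matched no later in the full run, which gives $H_j\geq h^i_j$.

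\paragraph{Incentives and welfare.} The proofs of Lemma~\ref{lem:incentives} and Theorem~\ref{thm:truthful} now apply with the following substitutions. The positions with $\alpha_{ij}>0$ are listed in the order of player $i$. The role of $\alpha_n$ is played by $\max(\{0\}\cup\{\alpha_{ij}:h^i_j=0\})$. She always receives at least this CTR, and receives exactly this CTR when $\hat v_i$ is small enough. An unassigned player has bid, price and liquid value $0$. Finally, (\ref{eq:split}) holds with ``$\geq$'' when the sum is taken over the players that $o$ assigns to positions of positive CTR, and this is all that is needed.

\paragraph{Equilibria.} Assume that the positive CTRs of each player are distinct. We obtain (\ref{eq:same}), and fix $(\ttheta,\rr,\sss)$ with properties (i) and (ii), exactly as in Lemma~\ref{lem:equilibria}; here (ii) refers to the pairs with positive CTR. Let $\sigma$ be the matching at $(\rr,\sss)$.

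Consider a pair $(i,j)$ with $\alpha_{ij}>x_i(\rr,\sss)$. Player $i$ is free when this pair is scanned, so $\sigma$ gives $j$ to another player $k$. We claim that $h^k_j>0$. Otherwise, $j$ stays free in the run without $k$, and the full run differs from that run only by adding the pair $(k,j)$. But then both $i$ and $j$ are free when $(i,j)$ is scanned in the run without $k$, a contradiction.

Position $j$ is the only one in which player $k$ has CTR $\alpha_{kj}$. So the comparison of $\tau$ and $\tau'$ in Lemma~\ref{lem:equilibria} applies with $h=h^k_j>0$, and gives $b_{kj}=w_{kj}$. Then (\ref{eq:stable}) gives $s_iw_{ij}<s_kw_{kj}$.

Consequently, in the scanning order for truthful reports, every pair $(i,j)$ outside $\sigma$ is preceded by a pair of $\sigma$ with which it shares a member. This is $(k,j)$ if $\alpha_{ij}>x_i(\rr,\sss)$, and $(i,\sigma_i)$ otherwise. By induction along that order, the truthful run selects exactly the pairs of $\sigma$.
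\end{proof}

\section{Possible extensions}\label{sec:open}
We have shown that randomization lowers the liquid price of anarchy of position mechanisms from $2$ to $e/(e-1)$, and that no universally truthful mechanism has a better ratio. We have not shown that $e/(e-1)$ is optimal among all mechanisms. For Bayes-Nash equilibria, Theorems~\ref{thm:lower} and~\ref{thm:main} place the best possible guarantee between $4/3$ and $e/(e-1)$. A better mechanism would have to violate condition (\ref{eq:monotone}), for example by compensating a player for a worse typical position with a small chance of a much better one.

A second question concerns private budgets without the no-overbudgeting assumption. In that setting \RS\ is truthful for every choice of the scores, but only in expectation over its payment lottery. We do not know whether a universally truthful mechanism can attain $e/(e-1)$ there. The same question is open for players who have an arbitrary private value for each position.

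\end{document}
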